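# How Much Momentum Can ProLand Carry? A Sharp Threshold for Reprojected Spectral Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

ProLand is a retraction-free optimizer for low-rank adaptation (LoRA) that projects twice per iteration. It projects its stored momentum onto the current product space, and it projects the resulting polar factor onto the same space. We ask whether the two discarded components interact, and show that their inner product feeds energy into the momentum. This produces a sharp threshold. Let $\gamma$ be the step size, $\beta$ the momentum coefficient, and $a_-$ a lower bound on the singular values of the unconstrained factor. At every rank, the averaged stationarity error vanishes in the small-step limit whenever $\gamma/((1-\beta)a_-)$ is bounded by a constant below $3\sqrt3/2$, with exact or stochastic gradients. The existing guarantee requires this ratio to tend to zero. For every ratio above $3\sqrt3/2$, ProLand can circulate forever at arbitrarily small step sizes. From rank two on, this happens even on strongly convex quadratics whose minimizer the adapter represents exactly. Rotating the momentum instead of projecting it removes the threshold at the same order of cost.

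## 1 Introduction

LoRA represents a weight increment as a product $W=BA$ of thin factors (Hu et al., 2022). ProLand (Zhou et al., 2026) updates this product along a Muon-style direction (Jordan et al., 2024), while a Landing correction keeps $B$ nearly orthonormal. The realizable first-order changes of $W$ form a linear space that moves with the factors. Neither the old momentum nor the polar factor of the new one need belong to this space, so ProLand drops the normal component of each.

Each projection looks harmless. The first cannot increase the Frobenius norm of the momentum, and the second preserves the alignment between momentum and update. We ask whether they remain harmless together. The answer depends on

$$\kappa:=\frac{\gamma}{(1-\beta)\,a_-},$$

which compares the distance traveled during one memory span with the distance to rank deficiency. The analysis of Zhou et al. has an error term proportional to $\kappa$, so it is informative only as $\kappa\to0$. For unconstrained Muon, energy arguments suggest that no such restriction is needed. We show that ProLand has a finite critical value,

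$$\kappa_*=\tfrac{3\sqrt3}{2}\approx2.598 .$$

**First, ProLand reaches stationarity below the threshold.** The two projections can increase the nuclear norm of the momentum, and we determine the largest possible rate of increase. When $\kappa<\kappa_*$, momentum decay dominates this rate. The resulting bound recovers the known $O(T^{-1/2})$ and $O(T^{-1/4})$ rates and also covers constant $\kappa$. With exact gradients, it lowers the error floor from $O(\gamma/(1-\beta))$ to $O(\gamma/\sqrt{1-\beta})$.

**Second, ProLand can fail everywhere above the threshold.** For each $\kappa>\kappa_*$, we construct one smooth objective with an attracting cycle that traps the algorithm for all small step sizes. For rank at least two, we also construct strongly convex quadratics on which the iterates move forever at constant positive loss. The factors remain well conditioned and nearly feasible throughout.

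**Third, the failure needs both ingredients.** The threshold disappears if Frobenius normalization replaces the polar factor. It also disappears if the polar factor is kept and the momentum is rotated into the new space.

### 1.1 Related Work and Positioning

Riemannion (Bogachev et al., 2026) introduced projected polar directions on the fixed-rank manifold, together with projection transport. Projection-transported momentum also appears in iMuon (Li et al., 2026). LoRA-TSD (Andriianov et al., 2026) refines the projected polar direction and proves convergence without momentum. The closest guarantee is Lemma E.1 of Zhou et al. (2026). Like the analysis of Landom (Zeng et al., 2026), it compares the momentum with the current gradient, in the manner of Cutkosky and Mehta (2020). This comparison costs $\gamma/(1-\beta)$.

We instead treat the nuclear norm of the momentum as kinetic energy. This idea comes from Hamiltonian descent (Maddison et al., 2018) and from analyses of Lion and Muon in a fixed ambient space (Chen et al., 2024, 2025; Mustafi et al., 2026). Our contribution is the source term created by the moving space, its sharp size, and the matching counterexamples. Isometric transports are standard in Riemannian optimization (Huang et al., 2015). Zhu et al. (2026) observe empirically that transport matters for slow momentum under sphere constraints.

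Muon can fail on nonsmooth objectives (Parshakova et al., 2026) and stall at the scale of a constant step (Gonon et al., 2026). Our objectives are smooth, and the failure does not shrink with the step. Heavy-ball cycles were found by Lessard et al. (2016) and Goujaud et al. (2023). From the latter we borrow the strategy of choosing an orbit first and fitting an objective to it.

## 2 Problem Setup and Preliminaries

**Product space.** We minimize $f(BA)$ over $B\in\mathbb R^{m\times r}$ and $A\in\mathbb R^{r\times n}$, subject to $C:=B^\top B-I=0$. For $W=BA$ of rank $r$, let $P$ and $Q$ be the orthogonal projectors onto its column and row spaces. Write $P^\perp=I-P$ and $Q^\perp=I-Q$. The product space and its orthogonal projector are

$$\mathcal S=\{Z:P^\perp ZQ^\perp=0\},\qquad \Pi Z=Z-P^\perp ZQ^\perp .$$

Matrices in $\mathcal S$ have rank at most $2r$. Stationarity is measured by the nuclear norm of $R=\Pi\nabla f(W)$. Inner products are Frobenius, and a contraction is a matrix of operator norm at most one. For a compact SVD $J=U\Sigma V^\top$, the contraction $\operatorname{polar}(J)=UV^\top$ satisfies $\langle J,\operatorname{polar}(J)\rangle=\|J\|_*$.

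**The ProLand iteration.** Put $\alpha=1-\beta\in(0,1]$. Given $B_0,A_0,H_{-1}$ and gradient estimates $G_t$, ProLand computes

$$
\begin{aligned}
&H_t=\beta\Pi_tH_{t-1}+\alpha\Pi_tG_t,\qquad J_t=\beta H_t+\alpha\Pi_tG_t,\qquad Y_t=\operatorname{polar}(J_t),\\
&A_{t+1}=A_t-\gamma B_t^\dagger Y_t,\qquad B_{t+1}=B_t-\gamma P_t^\perp Y_tA_t^\dagger-\rho B_tC_t .
\end{aligned}\tag{1}
$$

The Landing step $\rho\in(0,1/2]$ is fixed, and arithmetic is exact.

## 3 The Energy Balance of ProLand

**What reprojection discards.** Define

$$\mathcal N_W(Y,J):=P^\perp\big(YW^\dagger J+JW^\dagger Y\big)Q^\perp .$$

This is the second fundamental form of the fixed-rank manifold (see Absil et al., 2013). After a step $-\gamma\Pi Y$, reprojection removes $\gamma\mathcal N_W(Y,J)+O(\gamma^2)$ from $J\in\mathcal S$.

**Energy injection.** Let $\alpha=\mu\gamma$, so that $\kappa=1/(\mu a_-)$. The formal limit of (1) as $\gamma\to0$ is

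$$\dot W=-\Pi Y,\qquad \dot J=\mu(R-J)-\mathcal N_W(Y,J),\qquad Y=\operatorname{polar}(J).$$

Wherever $J$ has rank $2r$, this flow satisfies

$$\frac{d}{dt}\big(\mu f(W)+\|J\|_*\big)=-\mu\|J\|_*-\langle Y-\Pi Y,\ \mathcal N_W(Y,J)\rangle .\tag{2}$$

The last term pairs the two discarded components and can have either sign. Its sharp size is governed by $c_*:=1/\kappa_*=2/(3\sqrt3)$.

**Proposition 3.1 (Sharp injection rate).** *Let $W$ have rank $r$, let $J\in\mathcal S$, and let $Y$ be a contraction. For every $\delta>0$,*

$$\sigma_r(W)\,|\langle Y,\mathcal N_W(Y,J)\rangle|\le(c_*+\delta)\|J\|_*+\frac2\delta\big(\|J\|_*-\langle J,Y\rangle\big).\tag{3}$$

*If $Y=\operatorname{polar}(J)$, the right side can be replaced by $c_*\|J\|_*$. In that case, every contraction $Y'$ also satisfies $\sigma_r(W)|\langle Y,\mathcal N_W(Y',J)\rangle|\le\frac12\|J\|_*$.*

Appendix A gives the proof. The constant $c_*$ is attained at $W=e_1e_1^\top$ and $J=\left(\begin{smallmatrix}\sqrt2&1\\1&0\end{smallmatrix}\right)$. Thus decay dominates injection in (2) when $\mu a_->c_*$, which is the condition $\kappa<\kappa_*$. This calculation only motivates the threshold. The theorems below concern the discrete iteration, in which $Y_t$ may jump at every step.

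**Two variants.** *Normalized ProLand* uses $Y_t=J_t/\|J_t\|_{\mathrm F}$, with $Y_t=0$ if $J_t=0$. *Rotated ProLand* keeps the polar factor and, for $t\ge1$, replaces $\Pi_tH_{t-1}$ by $U_tH_{t-1}V_t^\top$. Here

$$U_t=(P_tP_{t-1}+P_t^\perp P_{t-1}^\perp)\big(I-(P_t-P_{t-1})^2\big)^{-1/2}$$

is the direct rotation between consecutive column spaces (Davis and Kahan, 1970), and $V_t$ is its analogue for the row spaces. For small $\gamma$ this transport is well defined. It maps $\mathcal S_{t-1}$ onto $\mathcal S_t$ and preserves singular values. Each rotation is the identity outside a subspace of dimension at most $2r$, so applying it to thin momentum factors costs $O((m+n)r^2)$.

## 4 Theoretical Analysis

We work under the assumptions of Zhou et al. (2026), with a deterministic initial state.

**Assumption 4.1 (Objective and noise).** The function $f$ is bounded below, and $\nabla f$ is $L$-Lipschitz in the Frobenius norm. Given the past, $G_t$ has mean $\nabla f(W_t)$ and mean squared Frobenius error at most $\sigma^2$.

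**Assumption 4.2 (Factors).** We have $\|C_0\|_{\mathrm{op}}\le\epsilon<1$. Almost surely, $0<a_-\le\sigma_r(A_t)\le\|A_t\|_{\mathrm{op}}\le A_{\max}$ for $0\le t\le T$.

We use one result from that paper, its Proposition 4.1. Put $q_C=1-(1-\epsilon)(2\rho+\rho^2\epsilon)\in(0,1)$. Under Assumption 4.2, if $\gamma^2\le a_-^2\epsilon(1-q_C)$, then

$$\|C_t\|_{\mathrm{op}}\le\min\Big\{\epsilon,\ q_C^t\|C_0\|_{\mathrm{op}}+\frac{\gamma^2}{a_-^2(1-q_C)}\Big\}.\tag{4}$$

Its proof needs only that $Y_t$ is a contraction, so (4) also holds for both variants.

**Theorem 4.1 (Stationarity below the threshold).** *Let Assumptions 4.1–4.2 hold, let $\kappa\le\kappa_0$, and define*

$$\mathcal E:=\frac1{\gamma T}+\gamma+(\sigma^2\gamma)^{1/3}+\sigma\sqrt{1-\beta}.$$

***(i) ProLand.*** *If $\kappa_0<\kappa_*$, then for all sufficiently small $\gamma$,*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|R_t\|_*=O\big(\mathcal E+\sqrt{\kappa\mathcal E}\big).\tag{5}$$

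***(ii) Variants.*** *For normalized and rotated ProLand, the same holds for every finite $\kappa_0$.*

*The hidden constant and the admissible range of $\gamma$ depend only on $r,L,a_-,A_{\max},\epsilon,\rho,\kappa_0$ and on upper bounds for $\sigma$, $\|\nabla f(0)\|_{\mathrm F}$ and $\|H_{-1}\|_{\mathrm F}$.*

For bounded $\kappa$, the bound of Zhou et al. is $O(1/(\gamma T)+\kappa+\sigma\sqrt\alpha)$. Since $(\sigma^2\gamma)^{1/3}\le\sigma\sqrt\alpha+\gamma/\alpha$, estimate (5) implies that bound up to constants. When $\kappa$ is held fixed, the earlier bound does not decay. In that regime (5) gives $O(T^{-1/4})$ with exact gradients and $\gamma=T^{-1/2}$. It gives $O(T^{-1/8})$ with stochastic gradients and $\gamma=T^{-3/4}$.

**Theorem 4.2 (Failure above the threshold).** *Fix $a_->0$ and $\kappa>\kappa_*$, and set $\beta=1-\gamma/(\kappa a_-)$. In each case below there is $c_0>0$ such that, for all sufficiently small $\gamma$, ProLand with exact gradients has a run satisfying Assumptions 4.1–4.2 and*

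$$\|R_t\|_*\ge c_0,\qquad \|C_t\|_{\mathrm{op}}=O(\gamma^2)\qquad\text{for all }t\ge0 .$$

*The constants in the assumptions, $\|\nabla f(0)\|_{\mathrm F}$ and $\|H_{-1}\|_{\mathrm F}$ are bounded independently of $\gamma$.*

***(i) An attracting cycle.*** *Let $r\ge1$ and $m,n\ge r+1$. One $C^\infty$ objective and one feasible initial state serve for all small $\gamma$. For $r=1$ and $m=n=2$, the conclusion holds on an open set of feasible initial states. It then persists under arbitrary gradient errors of norm at most some $\sigma_0>0$ independent of $\gamma$.*

***(ii) Realizable least squares.*** *Let $r\ge2$ and $m,n\ge r+2$. The objective can be taken as*

$$f(W)=\tfrac12\langle W-M,\mathcal H(W-M)\rangle,\qquad\operatorname{rank}M=r,\qquad \mathcal H\succ0,$$

*with $f(W_t)=3/2$ for all $t$. Here $M$ and $\mathcal H$ depend on $\gamma$ and converge as $\gamma\to0$, with a positive definite limit for $\mathcal H$.*

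Theorem 4.2 is consistent with the convergence theorem of Zhou et al., whose parameter choices send $\kappa$ to zero. Appendix B proves Theorem 4.1, and Appendices C and D prove Theorem 4.2.

**Scope.** The threshold is a worst-case statement, and we do not decide the case $\kappa=\kappa_*$. The counterexamples start with nonzero momentum, which (1) and its original analysis allow. We do not claim that the orbit in (ii) is attracting. For $2\le\kappa_0<\kappa_*$, our proof uses a scale selection that makes the constant in (5) very large. That step is unnecessary for $\kappa_0<2$ and for the variants.

## 5 Conclusion

The two projections in ProLand jointly act as an energy source. Momentum decay absorbs this source when $\gamma/(1-\beta)<\frac{3\sqrt3}2a_-$, and no larger constant is valid at any rank. The restriction comes from transporting the momentum in the Frobenius geometry while stepping in the spectral geometry. A transport that preserves singular values removes it. Whether this change improves fine-tuning in practice remains to be tested.

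## References

- P.-A. Absil, R. Mahony, J. Trumpf. An extrinsic look at the Riemannian Hessian. *Geometric Science of Information*, 2013.
- D. Andriianov, A. Veprikov, A. Beznosikov. LoRA-TSD: Tangent-space spectral descent for LoRA via Muon-style updates. arXiv:2609.02734, 2026.
- V. Bogachev et al. LoRA meets Riemannion: Muon optimizer for parametrization-independent low-rank adapters. *ICLR*, 2026.
- L. Chen, B. Liu, K. Liang, Q. Liu. Lion secretly solves constrained optimization: As Lyapunov predicts. *ICLR*, 2024.
- L. Chen, J. Li, Q. Liu. Muon optimizes under spectral norm constraints. arXiv:2506.15054, 2025.
- A. Cutkosky, H. Mehta. Momentum improves normalized SGD. *ICML*, 2020.
- C. Davis, W. Kahan. The rotation of eigenvectors by a perturbation III. *SIAM J. Numer. Anal.* 7, 1970.
- A. Gonon, A.-A. Muşat, N. Boumal. Insights on Muon from simple quadratics. arXiv:2602.11948, 2026.
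- B. Goujaud, A. Taylor, A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.
- P. Halmos. Normal dilations and extensions of operators. *Summa Brasil. Math.* 2, 1950.
- E. Hu et al. LoRA: Low-rank adaptation of large language models. *ICLR*, 2022.
- W. Huang, K. Gallivan, P.-A. Absil. A Broyden class of quasi-Newton methods for Riemannian optimization. *SIAM J. Optim.* 25, 2015.
- K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.
- P. Kloeden, J. Lorenz. Stable attracting sets in dynamical systems and in their one-step discretizations. *SIAM J. Numer. Anal.* 23, 1986.
- L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.* 26, 2016.
- Y. Li et al. iMuon: Intrinsic spectral optimization on Riemannian matrix manifolds. arXiv:2605.09238, 2026.
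- C. Maddison et al. Hamiltonian descent methods. arXiv:1809.05042, 2018.
- A. Mustafi, S. Mukherjee, B. Sriperumbudur. Move on Muon: A Hamiltonian probability gradient flow perspective of Muon optimizer. arXiv:2605.23871, 2026.
- S. Parrott. On a quotient norm and the Sz.-Nagy–Foiaş lifting theorem. *J. Funct. Anal.* 30, 1978.
- T. Parshakova et al. Muon does not converge on convex Lipschitz functions. arXiv:2605.08980, 2026.
- X. Sun, C. Bischof. A basis-kernel representation of orthogonal matrices. *SIAM J. Matrix Anal. Appl.* 16, 1995.
- Y. Zeng, Q. Deng, D. Ge, Y. Ye. Infeasible momentum orthogonalized methods for optimization on the Stiefel manifold. arXiv:2610.41406, 2026.
- C. Zhou, Y. Zeng, Q. Deng, D. Ge, Y. Ye. ProLand: A new infeasible manifold optimization method for LoRA fine-tuning. arXiv:2611.00236, 2026.
- S. Zhu, Y. Fang, M. Wang, K. Yuan. Curvature-conditioned multiscale momentum with sphere constraints for LLM pretraining. arXiv:2608.28442, 2026.

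## A The Sharp Injection Rate

This appendix proves Proposition 3.1 by reducing it to rank-one momenta. Auxiliary symbols are local to each appendix.

**Lemma A.1 (Rank-one decomposition).** *Every $J\in\mathcal S$ is a finite sum $\sum_i\lambda_ix_iz_i^\top$ with $\lambda_i>0$ and $\sum_i\lambda_i=\|J\|_*$. The vectors $x_i,z_i$ have unit length, and for each $i$ either $Px_i=x_i$ or $Qz_i=z_i$.*

*Proof.* These rank-one matrices have a compact convex hull $\mathcal K\subset\mathcal S$, with support function $Z\mapsto\max\{\|PZ\|_{\mathrm{op}},\|ZQ\|_{\mathrm{op}}\}$. The theorem of Parrott (1978) states that this maximum equals $\min_{N\in\mathcal S^\perp}\|Z+N\|_{\mathrm{op}}$. If $J\in\mathcal S$ and $\|J\|_*=1$, then $\langle J,Z\rangle=\langle J,Z+N\rangle\le\|Z+N\|_{\mathrm{op}}$ for all such $N$. Hence $J\in\mathcal K$. ∎

**Lemma A.2 (Source of the constant).** *If $0\preceq D\preceq I$, $\|z\|=1$ and $Dz=0$, then $\|QDQ^\perp z\|\le c_*$.*

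*Proof.* The claim is trivial if $Qz=0$ or $Q^\perp z=0$. Otherwise write $z=cv+sv'$, with unit vectors $v\in\operatorname{range}Q$ and $v'\in\operatorname{range}Q^\perp$. Put $w=sv-cv'$, so that

$$Q^\perp z=s^2z-sc\,w.\tag{6}$$

Since $Dw\perp z$, we have $Dw=pw+y$ with $y\perp v,v'$. The inequality $D^2\preceq D$ gives $p^2+\|y\|^2\le p$. As $Qy\perp v$,

$$\|QDw\|^2\le p^2s^2+\|y\|^2\le p(1-pc^2).$$

Let $\tau=pc^2\in[0,c^2]$. Then $s^2\le1-\tau$, and $\|QDQ^\perp z\|^2\le\tau(1-\tau)^2\le4/27$. ∎

*Proof of Proposition 3.1.* Decompose $J$ by Lemma A.1 and consider one term $xz^\top$. By transposition we may assume $Px=x$. With $X=P^\perp Y$,

$$\langle Y,\mathcal N_W(Y',xz^\top)\rangle=\langle P^\perp Y'W^\dagger x,\ XQ^\perp z\rangle .\tag{7}$$

The vector $W^\dagger x$ lies in $\operatorname{range}Q$. For $Y'=Y$, the modulus of (7) is therefore at most $\|QX^\top XQ^\perp z\|/\sigma_r(W)$.

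Put $e=1-x^\top Yz$. Then $\|Xz\|^2\le1-(x^\top Yz)^2\le2e$. The matrix $D=(I-zz^\top)X^\top X(I-zz^\top)$ satisfies the hypotheses of Lemma A.2, and

$$\|X^\top X-D\|_{\mathrm{op}}\le2\sqrt{2e}\le\delta+2e/\delta .$$

Summing over the terms proves (3), because $\sum_i\lambda_ie_i=\|J\|_*-\langle J,Y\rangle$.

If $Y=\operatorname{polar}(J)$, every $e_i$ vanishes and we may let $\delta\to0$. Moreover $Xz=0$, so (6) gives $\|XQ^\perp z\|\le sc\le\frac12$. Substituting in (7) proves the last claim. ∎

## B Stationarity Below the Threshold

This appendix proves Theorem 4.1. In discrete time, the injection term involves two different polar factors, for which Proposition 3.1 gives only the constant $1/2$. We recover $c_*$ by replacing both factors with a common time average.

Write $O_2(x)$ for a random quantity whose Frobenius norm has $L^2$ norm $O(x)$.

### B.1 One-Step Estimates

By (4) and the assumptions, $W_t$, $W_t^\dagger$ and $\nabla f(W_t)$ are $O(1)$, while $H_t$ and $J_t$ are $O_2(1)$. We may thus assume that $\mathcal E\le1$ and that $\gamma T$ exceeds any fixed constant.

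After $O(\log(1/\gamma))$ iterations, $C_t=O(\gamma^2)$. These iterations contribute $O(1/(\gamma T))$ to (5), so we discard them and relabel time. Then $\|W_t^\dagger\|_{\mathrm{op}}\le a_-^{-1}+O(\gamma^2)\le2/a_-$. The factors move by $O(\gamma)$ per step, and so do $P_t,Q_t,\Pi_t,W_t^\dagger$ and $R_t$. Multiplying the factor updates and using smoothness gives

$$W_{t+1}=W_t-\gamma\Pi_tY_t+O(\gamma^2),\qquad f(W_{t+1})\le f(W_t)-\gamma\langle R_t,Y_t\rangle+O(\gamma^2).\tag{8}$$

It follows that

$$P_{t+1}^\perp P_t=P_{t+1}^\perp(W_t-W_{t+1})W_t^\dagger=\gamma P_t^\perp Y_tW_t^\dagger+O(\gamma^2).$$

Likewise $Q_tQ_{t+1}^\perp=\gamma W_t^\dagger Y_tQ_t^\perp+O(\gamma^2)$. Write $\mathcal N_t=\mathcal N_{W_t}$. Splitting $Z\in\mathcal S_t$ as $P_tZ+P_t^\perp ZQ_t$ yields

$$\Pi_{t+1}Z=Z-\gamma\mathcal N_t(Y_t,Z)+O(\gamma^2\|Z\|_{\mathrm F}).\tag{9}$$

Eliminating $H_t$ from (1) gives

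$$J_t=\beta\Pi_tJ_{t-1}+\alpha I_t,\qquad I_t:=(1+\beta)\Pi_tG_t-\beta\Pi_t\Pi_{t-1}G_{t-1}.\tag{10}$$

The errors $\zeta_t=\Pi_tG_t-R_t$ are martingale differences with second moment at most $\sigma^2$, and

$$I_t=R_t+(1+\beta)\zeta_t-\beta\zeta_{t-1}+O_2(\gamma).$$

Since $\gamma=O(\alpha)$, equations (9) and (10) imply

$$J_t-J_s=O_2(|t-s|\,\alpha).\tag{11}$$

This difference has rank at most $4r$, so (11) also holds in the nuclear norm.

### B.2 A Window Identity

For an integer $k\ge1$, define

$$\alpha_k=1-\beta^k,\qquad \bar Y_t^k=\frac1k\sum_{j=1}^kY_{t-j},\qquad e_k=k\gamma+\frac{\sigma}{\sqrt k}+\sigma\sqrt\alpha .$$

**Lemma B.1 (Window identity).** *We have $1/\alpha_k\le1+1/(k\alpha)$. Uniformly in $t\ge k\ge1$,*

$$\frac{J_t-\beta^kJ_{t-k}}{\alpha_k}=R_t-\frac\gamma\alpha\,\mathcal N_t(\bar Y_t^k,J_t)+O_2(e_k).\tag{12}$$

*Proof.* The weights $w_j=\alpha\beta^j/\alpha_k$, for $0\le j<k$, are nonincreasing and sum to one. Also $w_0-w_{k-1}\le\alpha$. Hence $|w_j-1/k|\le\alpha$, and the case $j=0$ gives the first claim.

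By (9) and (10), the left side of (12) equals

$$\sum_jw_jI_{t-j}-\frac\gamma\alpha\sum_j\beta w_j\,\mathcal N_{t-j-1}(Y_{t-j-1},J_{t-j-1})+O_2(\gamma).$$

The noise in the first sum has $L^2$ norm at most $3\sigma\sqrt{w_0}$. That sum is therefore $R_t+O_2(e_k)$.

In the second sum, replace $\mathcal N_{t-j-1}$ by $\mathcal N_t$, then $J_{t-j-1}$ by $J_t$, and then $\beta w_j$ by $1/k$. Each replacement costs $O_2(k\alpha)$, which becomes $O_2(k\gamma)$ after multiplication by $\gamma/\alpha$. ∎

### B.3 Selecting the Window

Choose an integer $N\ge2$ with $\kappa_0(c_*+21r/N)<1$. Put

$$k_0=\max\{1,\lceil(\sigma/\gamma)^{2/3}\rceil\},\qquad k_i=N^ik_0,\qquad \bar k=k_{N^3},\qquad \eta=\bar k\alpha+\bar k/T .$$

Then $e_{k_i}=O(\mathcal E)$ for $i\le N^3$, and both $\bar k/T$ and $\kappa\eta$ are $O(\mathcal E)$. Define

$$\operatorname{Av}(x_t)=\frac1T\sum_{t=2\bar k}^{T-1}\mathbb Ex_t,\qquad\lambda_t=\|J_t\|_*,\qquad\Lambda=\operatorname{Av}(\lambda_t).$$

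If $\mathbb E|x_t|=O(1)$, shifting the index back by $j\le\bar k$ changes the average by $O(j/T)$.

**Lemma B.2 (Averaged injection).** *For some $k\in\{k_1,\dots,k_{N^3}\}$, the matrices $\Phi_t=\mathcal N_t(\bar Y_t^k,J_t)$ satisfy*

$$\frac\gamma\alpha\,\big|\operatorname{Av}\langle Y_t,\Phi_t\rangle\big|\le\kappa\Big(c_*+\frac{21r}N\Big)\Lambda+O(\mathcal E).$$

*Proof.* We use the standard energy-increment pigeonhole argument. Let $d_{t,i}=\|\bar Y_t^{k_i}-\bar Y_t^{k_{i+1}}\|_{\mathrm F}$. The matrix $\bar Y_t^{k_{i+1}}$ is the mean of $\bar Y_{t-jk_i}^{k_i}$ over $0\le j<N$. Keeping one term of the variance gives

$$\frac{d_{t,i}^2}N\le\frac1N\sum_{j<N}\|\bar Y_{t-jk_i}^{k_i}\|_{\mathrm F}^2-\|\bar Y_t^{k_{i+1}}\|_{\mathrm F}^2 .$$

Set $E_i=\operatorname{Av}(\lambda_t\|\bar Y_t^{k_i}\|_{\mathrm F}^2)\in[0,2r\Lambda]$. Multiply the inequality by $\lambda_t$, average, and shift indices using (11). This yields

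$$\operatorname{Av}(\lambda_td_{t,i}^2)\le N(E_i-E_{i+1})+O(\eta).$$

The differences telescope, so for some $i<N^3$ the right side is at most $2r\Lambda/N^2+O(\eta)$. Since $d\le1/(2N)+Nd^2/2$,

$$\operatorname{Av}(\lambda_td_{t,i})\le(r+1)\Lambda/N+O(\eta).\tag{13}$$

Take $k=k_{i+1}$. For $1\le j\le k_i$ we have $\|\bar Y_t^k-\bar Y_{t-j}^k\|_{\mathrm{op}}\le2/N$. Hence

$$\|\Phi_t\|_{\mathrm F}\le\frac{4\lambda_t}{a_-},\qquad\|\Phi_t-\Phi_{t-j}\|_{\mathrm F}\le\frac{8\lambda_t}{Na_-}+O_2(\eta).$$

In $\operatorname{Av}\langle Y_t,\Phi_t\rangle$, shift the index by $j$ and then replace $\Phi_{t-j}$ by $\Phi_t$. Averaging over $j$ turns $Y_{t-j}$ into $\bar Y_t^{k_i}$, which (13) lets us replace by $\bar Y_t^k$. As $8\sqrt{2r}+4(r+1)\le20r$, we obtain

$$\big|\operatorname{Av}\langle Y_t-\bar Y_t^k,\Phi_t\rangle\big|\le\frac{20r\Lambda}{Na_-}+O(\eta).$$

Finally, $\lambda_t-\langle J_t,Y_s\rangle\le2\|J_t-J_s\|_*$. By (11), $\mathbb E(\lambda_t-\langle J_t,\bar Y_t^k\rangle)=O(\eta)$. Applying (3) with $Y=\bar Y_t^k$ and $\delta=1/N$ gives

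$$\big|\operatorname{Av}\langle\bar Y_t^k,\Phi_t\rangle\big|\le(c_*+1/N)\Lambda/a_-+O(\eta+\gamma^2).$$

Add the last two bounds and multiply by $\gamma/\alpha=\kappa a_-$. ∎

If $\kappa_0<2$, one can instead take $k=\bar k=k_0$. The last claim of Proposition 3.1 then gives the bound $\kappa\Lambda/2+O(\mathcal E)$ directly.

### B.4 From Momentum to Stationarity

*Proof of Theorem 4.1(i).* Take $k$ from Lemma B.2 and pair (12) with $Y_t$. The left side is at least $(\lambda_t-\beta^k\lambda_{t-k})/\alpha_k$. Its average is $\Lambda+O(k/(\alpha_kT))=\Lambda+O(\mathcal E)$, because $k/\alpha_k\le k+1/\alpha=O(1/\gamma)$.

Telescoping (8) over the bounded iterates gives $\operatorname{Av}\langle R_t,Y_t\rangle\le O(\mathcal E)$. Therefore

$$\Lambda\le\kappa_0(c_*+21r/N)\Lambda+O(\mathcal E).$$

By the choice of $N$, we get $\Lambda=O(\mathcal E)$, and hence $T^{-1}\sum_{t<T}\mathbb E\lambda_t=O(\mathcal E)$.

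Now solve (12) for $R_t$, with an arbitrary window $k$. Bounding the first $k$ iterates trivially gives

$$\frac1T\sum_{t<T}\mathbb E\|R_t\|_*=O\Big(\mathcal E+\frac{\mathcal E}{k\alpha}+e_k+\frac kT\Big).$$

The choice $k=\max\{k_0,\lceil\sqrt{\mathcal E/(\alpha\gamma)}\rceil\}$ satisfies $k\gamma=O(1)$ and proves (5). ∎

*Proof of Theorem 4.1(ii).* Let $\mathcal T_t:\mathcal S_{t-1}\to\mathcal S_t$ denote the transport. In both variants it is Frobenius nonexpansive and satisfies $\|\mathcal T_tZ-Z\|_{\mathrm F}=O(\gamma\|Z\|_{\mathrm F})$. Equation (8) is unchanged, and (10) holds with $\mathcal T_t$ in place of the reprojection. Unrolling it gives

$$\frac{J_t-\beta^k\mathcal T_t\cdots\mathcal T_{t-k+1}J_{t-k}}{\alpha_k}=\sum_jw_jI_{t-j}+O_2(k\gamma)=R_t+O_2(e_k).$$

Let $\lambda_t$ be the Frobenius norm of $J_t$ for the normalized variant and its nuclear norm for the rotated variant. In each case $\mathcal T_t$ does not increase this norm, $Y_t$ has dual norm at most one, and $\langle J_t,Y_t\rangle=\lambda_t$. The proof of (i) now applies with $k=\bar k=k_0$ and no injection term. ∎

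## C An Attracting Cycle

This appendix proves Theorem 4.2(i). We reduce the rank-one iteration to an ODE, prescribe a periodic solution, and make that solution stable. Put $\mu=1/(\kappa a_-)$, so that $\alpha=\mu\gamma$ and $\mu a_-<c_*$. Until the last paragraph, $r=1$ and $m=n=2$.

### C.1 Reduced Dynamics

Write $W=Kuv^\top$, where $K>0$ and $u,v$ are unit vectors with angles $\theta_1,\theta_2$. Let $u',v'$ be their rotations by $\pi/2$, and put $\theta=(\theta_1+\theta_2)/2$ modulo $\pi$. Then

$$\zeta(W):=(W_{11}-W_{22})+i(W_{12}+W_{21})=Ke^{2i\theta}.$$

Let $g(K,\theta)$ be smooth, $\pi$-periodic in $\theta$, and compactly supported in $K\in(0,\infty)$. Define $f=g(|\zeta|,\frac12\arg\zeta)$ on $\mathbb R^{2\times2}$. This function is smooth and bounded, with bounded derivatives. Its projected gradient is

$$R=g_K\,uv^\top+\frac{g_\theta}{2K}(u'v^\top+uv'^\top).$$

Write $-H=p\,uv^\top+b_1u'v^\top+b_2uv'^\top$. Put $q=b_1+b_2$, $d=b_1-b_2$, and $(p,q)=\lambda(\sin\psi,\cos\psi)$ with $\lambda>0$. If $q>|d|$, then

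$$\operatorname{polar}\begin{pmatrix}p&b_2\\b_1&0\end{pmatrix}=\begin{pmatrix}\sin\psi&\cos\psi\\\cos\psi&-\sin\psi\end{pmatrix}.$$

Indeed, the right side is symmetric and orthogonal. Its product with the argument is symmetric, with trace $\lambda$ and determinant $b_1b_2>0$.

Suppose $C_0=0$ and the reduced state $z_t=(K,\theta,p,q,d)$ of $(W_t,H_t)$ has so far stayed in a compact subset of $\{K>a_-,\ q>|d|\}$. For small $\gamma$, induction with (4) gives $C_t=O(\gamma^2)$ and $\|A_t\|>a_-$. Allow gradient errors of norm at most $\sigma_0\le1$. Then $J_t=H_t+O(\gamma)$, and the polar factor is smooth on this set. Using the first identity of (8) and expressing $H_{t+1}$ in the new frame gives

$$z_{t+1}=z_t+\gamma\mathcal V(z_t)+O(\gamma^2+\gamma\sigma_0),\tag{14}$$

where $\mathcal V$ is the smooth vector field

$$
\begin{gathered}
\dot K=\sin\psi,\qquad\dot\theta=\frac{\cos\psi}K,\qquad\dot d=-\mu d,\\
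\dot p=q\dot\theta-\mu(p+g_K),\qquad\dot q=-2p\dot\theta-\mu\Big(q+\frac{g_\theta}K\Big).
\end{gathered}\tag{15}
$$

The variable $d$ decouples and decays. Since $\dot\theta>0$, we may use $\theta$ as time, and from now on primes denote $d/d\theta$. Put $E=\lambda+\mu g$ and $w=\sin\psi\cos\psi+\mu K/\cos\psi$. Then (15) becomes

$$K'=K\tan\psi,\qquad\psi'=1+\sin^2\psi-\frac\mu\lambda(Kg_K-g_\theta\tan\psi),\qquad E'=-w\lambda,\tag{16}$$

where $\lambda=E-\mu g$.

### C.2 A Periodic Solution

Choose $k\in(a_-,c_*/\mu)$ and an even integer $\nu>0$ so large that

$$\bar K(\theta):=k\exp\Big(-\frac{\sin\nu\theta}{\sqrt2\,\nu}\Big)>a_-\quad\text{for all }\theta .$$

Define $\bar\psi\in(-\pi/2,\pi/2)$ by $\tan\bar\psi=\bar K'/\bar K=-\cos(\nu\theta)/\sqrt2$, and let $\bar w=w(\bar K,\bar\psi)$. Every odd function of $\bar\psi$ has zero mean. Hence

$$\bar w(0)=\frac{\mu k-c_*}{\cos\bar\psi(0)}<0,\qquad\int_0^\pi\bar w=\mu\ell,\qquad\ell:=\int_0^\pi\frac{\bar K}{\cos\bar\psi}>0 .$$

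The set $\mathcal Z=\{\theta:\bar\psi'=1+\sin^2\bar\psi\}$ is finite modulo $\pi$, because both sides are analytic and have different means. Choose a smooth positive $\pi$-periodic function $\bar\lambda$ such that

$$\int_0^\pi\bar w\bar\lambda=0,\qquad\bar\lambda'+\bar w\bar\lambda\ne0\ \text{ on }\mathcal Z .$$

To construct it, start from a function uniformly close to one that satisfies the second condition. Then add a suitable positive bump supported in $\{\bar w<0\}\setminus\mathcal Z$.

Put $\bar E=-\int_0^\theta\bar w\bar\lambda$, $g_0=(\bar E-\bar\lambda)/\mu$ and $h=\bar K/\cos^2\bar\psi$. Define $g_1$ by

$$\bar\psi'=1+\sin^2\bar\psi-\frac\mu{\bar\lambda}\big(hg_1-g_0'\tan\bar\psi\big).$$

For a parameter $\omega>0$, set

$$g=g_0+g_1(K-\bar K)+\frac{\omega^2\bar\lambda}{2\mu}(K-\bar K)^2,$$

multiplied by a cutoff in $K$ that equals one near the range of $\bar K$. On the curve $K=\bar K$ we have $g_K=g_1$ and $g_\theta=g_0'-g_1\bar K'$. Thus $(\bar K,\bar\psi,\bar E)$ is a periodic solution of (16).

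If $R$ vanished at a point of this solution, then $g_1=g_0'=0$ there. That point would lie in $\mathcal Z$ and satisfy $\bar\lambda'+\bar w\bar\lambda=0$, which we excluded.

### C.3 Stability and Discrete Trapping

Let $M(\theta)$ be the Jacobian of (16) along the periodic solution. Only $M_{21}$ depends on $\omega$, and it equals $-\omega^2h$ plus a term independent of $\omega$. Moreover,

$$M_{11}=\tan\bar\psi,\quad M_{12}=h,\quad M_{13}=0,\quad M_{22}=\sin2\bar\psi+\frac{\mu g_\theta}{\bar\lambda\cos^2\bar\psi},\quad M_{33}=-\bar w .$$

The equation for $q$ in (15) can be rewritten as

$$\frac{\mu g_\theta}{\lambda\cos^2\psi}=-(\log q)'-2\tan\psi-\frac{\mu K}{\cos\psi}.$$

Over one period, $M_{11}$ therefore integrates to $0$, while $M_{22}$ and $M_{33}$ each integrate to $-\mu\ell$.

Rescale the first coordinate of the linearized system by $\omega$. Its matrix becomes $\omega hS+M^0+O(1/\omega)$. Here $S=e_1e_2^\top-e_2e_1^\top$, and $M^0$ is independent of $\omega$ and has the same diagonal as $M$.

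Pass to the rotating frame $\exp(\omega S\int_0^\theta h)$, in which the coefficient matrix is bounded uniformly in $\omega$. Since $h>0$, the Riemann–Lebesgue lemma shows that its primitive converges uniformly, as $\omega\to\infty$, to the primitive of

$$\operatorname{diag}\big(\tfrac12(M_{11}+M_{22}),\ \tfrac12(M_{11}+M_{22}),\ M_{33}\big).$$

Integration by parts and Grönwall's inequality give convergence of the fundamental matrices. The norm of the rescaled monodromy matrix therefore tends to $e^{-\mu\ell/2}<1$. Fix a large $\omega$. The periodic orbit $\mathcal O$ of (15), with $d=0$, is then asymptotically stable.

It remains to pass to the iteration, by the standard argument for attractors (Kloeden and Lorenz, 1986). Choose $\delta_0$ such that $K>a_-$, $q>|d|$ and $R\ne0$ on the closed $2\delta_0$-neighborhood of $\mathcal O$. There are $0<\delta\le\delta_0$ and $\tau>0$ such that solutions starting within $\delta$ of $\mathcal O$ stay within $\delta_0$, and lie within $\delta/2$ from time $\tau$ on.

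By (14) and Grönwall's inequality, the iterates follow such a solution for $\lceil\tau/\gamma\rceil$ steps with error $O(\gamma+\sigma_0)$. For small $\gamma$ and $\sigma_0$, this error is at most $\delta/2$. The iterates thus stay in the $2\delta_0$-neighborhood and return to the $\delta$-neighborhood, so induction traps them forever. Since $H_0=\Pi_0H_{-1}+O(\gamma)$, this applies whenever the reduced state of $(W_0,\Pi_0H_{-1})$ is at distance less than $\delta/2$ from $\mathcal O$. That condition is open.

For general $r,m,n$, append the diagonal blocks $I_{r-1}$ to $B$ and $a_-I_{r-1}$ to $A$, and pad with zeros. Let $f$ depend only on the leading $2\times2$ block. Gradients, momenta and polar factors remain supported on that block, so the run is unchanged. ∎

## D A Nonconvergent Least-Squares Run

This appendix proves Theorem 4.2(ii). We find a state that one exact ProLand step maps to a rotated copy of itself. We then fit a quadratic that is invariant under this rotation. Again $\alpha=\mu\gamma$ with $\mu a_-<c_*$. First take $r=2$ and $m=n=4$, and put

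$$c=\tfrac1{\sqrt3},\qquad s=\sqrt{\tfrac23},\qquad\Theta=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad\Xi=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

Note that $cs^2=c_*$. Let $K=\operatorname{diag}(k_1,k_2)$ with $a_-=k_1<k_2<c_*/\mu$. The gap $k_2-k_1$ is small and independent of $\gamma$.

### D.1 A Step That Is a Rotation

For $\Gamma\succ0$ and a strict contraction $Z=\left(\begin{smallmatrix}z_1&c+\tau\\c-\tau&z_2\end{smallmatrix}\right)$, let

$$B=\binom{\Gamma^{1/2}}0,\qquad A=(K\ \ 0),\qquad Y=\begin{pmatrix}Z&(I-ZZ^\top)^{1/2}\\(I-Z^\top Z)^{1/2}&-Z^\top\end{pmatrix}.$$

The matrix $Y$ is the orthogonal dilation of $Z$ (Halmos, 1950). Let $B_+,A_+$ be the factors produced by (1) with this $Y$, and let $O_\gamma=e^{\gamma\omega\Theta}$. We impose $B_+^\top B_+=O_\gamma\Gamma O_\gamma^\top$ and $A_+A_+^\top=O_\gamma K^2O_\gamma^\top$. Explicitly,

$$
\begin{aligned}
\Gamma(I-\rho(\Gamma-I))^2+\gamma^2K^{-1}(I-Z^\top Z)K^{-1}&=O_\gamma\Gamma O_\gamma^\top,\\
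\Gamma^{-1/2}ZK+KZ^\top\Gamma^{-1/2}-\gamma\Gamma^{-1}&=(K^2-O_\gamma K^2O_\gamma^\top)/\gamma .
\end{aligned}
$$

Both equations extend smoothly to $\gamma=0$, where the last right side is $\omega(k_2^2-k_1^2)\Xi$. There they are solved by

$$\Gamma=I,\qquad z_1=z_2=0,\qquad\omega=\omega(\tau):=\frac c{k_2-k_1}+\frac\tau{k_1+k_2}.$$

The Jacobian in $(\Gamma;z_1,z_2,\omega)$ is block triangular, with diagonal blocks $-2\rho\,\mathrm{Id}$ and $\operatorname{diag}(2k_1,2k_2,k_1^2-k_2^2)$. The implicit function theorem gives a solution that is smooth in $(\gamma,\tau)$ near zero. Differentiating the first equation shows that $\Gamma=I+O(\gamma^2)$.

The two matrices in each of the pairs

$$(X_1,X_1^+)=(B,\ B_+O_\gamma),\qquad(X_2,X_2^+)=(A^\top K^{-1},\ A_+^\top O_\gamma K^{-1})$$

have the same Gram matrix. The quotients $E_i=(X_i^+-X_i)/\gamma$ are smooth, and at $\gamma=0$,

$$E_1=\binom{\omega(\tau)\Theta}{-\Lambda(\tau)},\qquad E_2=\binom{\omega(-\tau)\Theta}{-\Lambda(-\tau)},\qquad\Lambda(\tau):=(I-Z^\top Z)^{1/2}K^{-1}.$$

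Use the block Householder construction (see Sun and Bischof, 1995):

$$\Omega_i=E_i(E_i^\top X_i)^{-1}E_i^\top,\qquad g_i=I+\gamma\Omega_i .$$

Then $g_iX_i=X_i^+$. The identity $E_i^\top X_i+X_i^\top E_i+\gamma E_i^\top E_i=0$ gives $g_i^\top g_i=I$. As $g_i-I$ is small and has rank two, $g_i$ rotates a single plane. The two rotation angles agree exactly when $\|\Omega_1\|_{\mathrm F}=\|\Omega_2\|_{\mathrm F}$.

At $\gamma=0$, the quantities $\frac12\|\Omega_i\|_{\mathrm F}^2$ equal $\chi(\tau)$ and $\chi(-\tau)$, where

$$\chi=\omega^{-2}\det(\omega^2I+\Lambda^\top\Lambda).$$

As $k_2\downarrow k_1$, we have $\omega\to\infty$ and $\chi'(0)=2\omega/(k_1+k_2)+O(1)$. Thus $\chi'(0)\ne0$ for a small gap. The implicit function theorem now gives $\tau(\gamma)\to0$ for which the angles have a common value $\vartheta$, with $\vartheta/\gamma\to\phi:=\sqrt{\chi(0)}$.

Write $g_i=e^{\vartheta S_i}$, where $S_i$ is skew-symmetric of rank two and $S_i^3=-S_i$. These generators extend continuously to $\gamma=0$, where $S_1=S_2=\Omega_1/\phi$. Define

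$$\mathcal G_\varphi U=e^{\varphi S_1}Ue^{-\varphi S_2},\qquad\mathcal DU=S_1U-US_2 .$$

For $W=BA$ we have shown that

$$B_+=g_1BO_\gamma^\top,\qquad A_+=O_\gamma Ag_2^\top,\qquad B_+A_+=\mathcal G_\vartheta W .\tag{17}$$

In particular, $\phi\mathcal DW=-\Pi Y$ at $\gamma=0$.

### D.2 Momentum and Energy Balance

For $|\nu|<1$ and $\eta>0$, put $\Sigma=\operatorname{diag}(I+\nu\Xi,\,0)$ and $J=\eta(\Sigma Y+Y\Sigma)\in\mathcal S$. The matrix $Y^\top J=\eta(Y^\top\Sigma Y+\Sigma)$ is positive definite, because the upper right block of $Y$ is invertible. Hence $\operatorname{polar}(J)=Y$ and $\|J\|_*=4\eta$.

Let $\mathcal T=\Pi\mathcal G_{-\vartheta}$, acting on $\mathcal S$, and define

$$H=\big((1+\beta)\mathrm{Id}-\beta\mathcal T\big)^{-1}J,\qquad R=\alpha^{-1}(H-\beta\mathcal TH).$$

Then

$$H=\beta\mathcal TH+\alpha R,\qquad J=\beta H+\alpha R .\tag{18}$$

As $\gamma\to0$, we have $R\to J+(\phi/\mu)\Pi\mathcal DJ$. This limit is nonzero, since its inner product with $J$ is $\|J\|_{\mathrm F}^2$.

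We choose $\nu$ so that

$$\langle R,\mathcal DW\rangle=0 .\tag{19}$$

At $\gamma=0$, this condition reads $\langle R,Y\rangle=0$. We have $\langle\mathcal DJ,Y\rangle=0$, because $YJ^\top$ and $J^\top Y$ are symmetric. The lower right blocks of $Y$ and $\phi\mathcal DJ$ are

$$-c\,\Xi\qquad\text{and}\qquad-\eta s^2\big(K^{-1}(I+\nu\Xi)+(I+\nu\Xi)K^{-1}\big).$$

Subtracting their inner product gives

$$\langle R,Y\rangle=4\eta-\frac{2\eta c_*\nu}\mu\Big(\frac1{k_1}+\frac1{k_2}\Big).$$

Its root lies in $(0,1)$ because $\mu k_2<c_*$. Equation (19) is affine in $\nu$, with coefficients continuous in $\gamma$. It therefore has a continuous solution $\nu\in(0,1)$ for small $\gamma$. Fix $\eta$ so small that $\langle R,W\rangle\le1$.

### D.3 Fitting the Quadratic

Let $\mathcal P$ be the space of trigonometric polynomials of degree at most two with a double zero at $\varphi=0$. A basis is

$$\sin^2\varphi,\qquad \sin\varphi(1-\cos\varphi),\qquad (1-\cos\varphi)^2 .$$

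Since $W,\mathcal DW\in\mathcal S$, the map $N\mapsto\langle N,\mathcal G_\varphi W\rangle$ sends $\mathcal S^\perp$ into $\mathcal P$. We claim that it is onto for small $\gamma$, and it suffices to check $\gamma=0$.

There $\Lambda=sK^{-1}$. Put $D=\omega^2I+\Lambda^2=\operatorname{diag}(d_1,d_2)$. The lower block of $e^{\varphi S_1}\binom I0$ is

$$-\frac{\Lambda}{\phi}\Big(\sin\varphi\,I+\frac{1-\cos\varphi}{\omega\phi}\,\Theta D\Big).$$

In the lower right block of $\mathcal G_\varphi W$, the three basis functions therefore have coefficients that are nonzero multiples of

$$\Lambda K\Lambda,\qquad(d_1k_1-d_2k_2)\,\Lambda\Xi\Lambda,\qquad\Lambda\operatorname{diag}(d_2^2k_2,\,d_1^2k_1)\Lambda .$$

These are linearly independent when $d_1k_1\ne d_2k_2$. For a small gap,

$$d_2k_2-d_1k_1=(k_2-k_1)\Big(\omega^2-\frac{s^2}{k_1k_2}\Big)>0,$$

which proves the claim.

By (19) and the claim, there is $N\in\mathcal S^\perp$, continuous in $\gamma$, such that $F=R+N$ satisfies

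$$\langle F,\mathcal G_\varphi W\rangle=h_0+\cos\varphi+\cos2\varphi,\qquad h_0=\langle R,W\rangle-2\le-1 .\tag{20}$$

The operator $\mathcal D$ is skew-adjoint, and $\mathbb R^{4\times4}$ is the orthogonal sum of the spaces $\mathcal U_j=\ker(\mathcal D^2+j^2)$ for $j=0,1,2$. Denote components by superscripts. Comparing Fourier coefficients in (20) gives

$$\langle F^{(0)},W^{(0)}\rangle=h_0,\qquad\langle F^{(j)},W^{(j)}\rangle=1,\qquad\langle F^{(j)},\mathcal DW^{(j)}\rangle=0\qquad(j=1,2).$$

In bases adapted to the two rotation planes, $\mathcal U_0$ consists of the matrices $\operatorname{diag}(xI+y\Theta,U')$ with $U'\in\mathbb R^{2\times2}$. It is thus spanned by matrices of rank two. Since $F^{(0)}\ne0$, we can choose $M\in\mathcal U_0$ of rank two, continuously in $\gamma$, with $\langle F^{(0)},M\rangle=h_0-1$.

Put $\Delta=W-M$. The families

$$\big(F^{(0)},F^{(1)},\mathcal DF^{(1)},F^{(2)},\tfrac12\mathcal DF^{(2)}\big),\qquad\big(\Delta^{(0)},\Delta^{(1)},\mathcal D\Delta^{(1)},\Delta^{(2)},\tfrac12\mathcal D\Delta^{(2)}\big)$$

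are biorthogonal. Denote the first by $\Psi_1,\dots,\Psi_5$, and let $\mathcal Q$ be the orthogonal projector onto the complement of the span of the second. Define

$$\mathcal HU=\mathcal QU+\sum_{i=1}^5\langle\Psi_i,U\rangle\Psi_i .$$

This operator is positive definite, commutes with every $\mathcal G_\varphi$, and satisfies $\mathcal H\Delta=F$. All objects are continuous at $\gamma=0$, and $\mathcal H$ remains positive definite there. The quadratic $f(U)=\frac12\langle U-M,\mathcal H(U-M)\rangle$ is invariant under $\mathcal G_\varphi$, with

$$\Pi\nabla f(W)=R,\qquad f(W)=\tfrac12\langle\Delta,F\rangle=\tfrac32 .$$

Start (1) from $(B,A,H_{-1})$ with $H_{-1}=\mathcal G_{-\vartheta}H$. By (18), $H_0=H$, $J_0=J$ and $Y_0=Y$. By (17), the next state is

$$(g_1BO_\gamma^\top,\ O_\gamma Ag_2^\top,\ g_1H_{-1}g_2^\top).$$

The iteration commutes with this transformation, so $W_t=\mathcal G_{t\vartheta}W$ for all $t$. Hence $f(W_t)$, $\|R_t\|_*$, $\|C_t\|_{\mathrm{op}}$ and the singular values $k_1,k_2$ of $A_t$ are constant.

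For general $r\ge2$ and $m,n\ge r+2$, pad the factors as in Appendix C and append $a_-I_{r-2}$ to $M$. Let $\mathcal H$ act as the identity on all entries outside the leading $4\times4$ block. The gradient vanishes on those entries throughout the run, so the same conclusions hold. ∎
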